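# A short convergence proof for sequential inertial linear ADMM on nonconvex and nonsmooth multiblock problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Yang, Ma and Dang stated a global convergence theorem for two inertial linearized ADMM algorithms, SPLI-ADMM and SCLI-ADMM. We give a short self-contained proof that treats both algorithms at once. The objective terms are assumed lower semicontinuous and bounded below, the coupling term has a Lipschitz gradient, the constraint satisfies a range condition, and the parameters satisfy one inequality that is weaker than the original conditions. If the iterates have a cluster point at which the augmented Lagrangian has the Kurdyka–Łojasiewicz (KŁ) property, then they have finite length and converge to a critical point. The proof works with the tail sum of the squared steps, and it needs no regularized KŁ function, no uniformized KŁ lemma and no trapping induction. The original theorem follows. Its level-set hypothesis, which can never hold as printed, is replaced by the only consequence drawn from it, boundedness of the iterates.

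**Keywords:** Inertial technique; Linear ADMM; Multiblock optimization; Global convergence; Kurdyka–Łojasiewicz property

## 1 Introduction

This paper concerns the linearly constrained problem

$$\min_{x,y}\ \sum_{i=1}^n f_i(x_i)+g(x,y)\qquad\text{s.t.}\quad \sum_{i=1}^nA_ix_i+By=b, \tag{1.1}$$

where $x=(x_1,\dots,x_n)$, $x_i\in\mathbb R^{p_i}$, $y\in\mathbb R^q$ and $b\in\mathbb R^m$. The $f_i$ may be nonconvex, nonsmooth and extended-valued, and the smooth function $g$ couples all the blocks. Write $u=(x,y)$, $r(u)=\sum_iA_ix_i+By-b$ and $w=(u,\lambda)$. For $\beta>0$, the augmented Lagrangian is

$$L(w)=\sum_{i=1}^nf_i(x_i)+H(w),\qquad H(w)=g(u)-\langle\lambda,r(u)\rangle+\frac\beta2\|r(u)\|^2 .$$

A standard way to analyze the alternating direction method of multipliers (ADMM) without convexity is to bound the multiplier step by primal steps, using the smoothness of the last block. See Li and Pong [2] and Wang, Yin and Zeng [3]. Boţ and Nguyen [4] treated proximal and linearized updates in this way. Hien, Phan and Gillis [5] added inertia and regarded each block update as the minimization of a surrogate. Xue, Yang, Ma and Dang [1] introduced SPLI-ADMM and SCLI-ADMM for (1.1). Their main result [1, Theorem 3.2] asserts finite length and convergence of the iterates when a regularization of $L$ has the KŁ property on the cluster set.

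Proofs of such results usually follow Attouch, Bolte and Svaiter [6]. One builds a decreasing potential function, bounds its subgradients, and proves that its values converge along convergent subsequences. One must then keep the iterates in the region where the KŁ inequality holds. This is done either by studying the cluster set and applying the uniformized KŁ lemma of Bolte, Sabach and Teboulle [7], as in [1], or by an induction near one cluster point, as in [6] and in the inertial version of Ochs, Chen, Brox and Pock [8]. Finally one sums a recursion that links consecutive step lengths. The shortest earlier route we know to the theorem of [1] is to check the hypotheses of such an abstract theorem for the regularized Lagrangian.

The proof given here is simpler in three respects.

(I) Every primal update of either algorithm minimizes $L$ plus a strongly convex term in one block. One computation therefore gives the descent inequality for both algorithms.

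(II) One quadratic minorant of $L$ supplies the subgradient bound, the control of function values near a cluster point, and the criticality of that point.

(III) The desingularizing function is evaluated at the tail sum of the squared steps. This gives an estimate that telescopes directly. Truncating the distance to the cluster point then removes the need for uniformization or induction.

Several ingredients have earlier sources. The descent estimate is the standard one of [1–5], in compressed form. The use of the tail of the dissipation goes back to Feireisl and Simondon [9], who treated parabolic equations with a power-type Łojasiewicz inequality. The two-case comparison in our main proof is related to the transfer of the KŁ property from $f$ to $f(x)+\frac\beta2\|x-y\|^2$, proved for exponents by Li and Pong [10, Theorem 3.6]. Xu, Li and Pong [11, Proposition 2.1] give a sum rule of this kind for general desingularizing functions. Assuming the KŁ property at only one cluster point is also not new; see [6, 8] and, for other ADMM splittings, Lin, Yang, Chen and Ma [12]. None of these results is used in the proof. Our contribution is the short argument obtained from (I)–(III).

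Section 2 fixes the definitions. Section 3 states the algorithms and proves convergence. Section 4, which is not needed for that proof, gives a condition on the data that ensures bounded iterates. Section 5 concludes.

## 2 Preliminaries

All norms are Euclidean. For $B\ne0$, $\rho$ denotes the smallest positive eigenvalue of $B^{\mathrm T}B$. For any sequence we write $\Delta v^k=v^k-v^{k-1}$.

**Definition 2.1** ([13]) Let $f$ be proper and lower semicontinuous, with $f(v)$ finite. The Fréchet subdifferential $\hat\partial f(v)$ consists of the vectors $p$ such that $f(v')\ge f(v)+\langle p,v'-v\rangle+o(\|v'-v\|)$. The limiting subdifferential $\partial f(v)$ consists of the limits of $p^j\in\hat\partial f(v^j)$ with $v^j\to v$ and $f(v^j)\to f(v)$.

Thus $\hat\partial f\subset\partial f$. Adding a $C^1$ function to $f$ translates both subdifferentials by its gradient [13, Exercise 8.8].

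**Definition 2.2** A point $w^*=(u^*,\lambda^*)$ is a *critical point* of $L$ if

$$A_i^{\mathrm T}\lambda^*\in\partial f_i(x_i^*)+\nabla_{x_i}g(u^*)\ \ (1\le i\le n),\qquad B^{\mathrm T}\lambda^*=\nabla_yg(u^*),\qquad r(u^*)=0. \tag{2.1}$$

**Definition 2.3** ([6, 7]) A proper lower semicontinuous function $f$ has the *KŁ property* at $v^*\in\operatorname{dom}f$ if there are $\eta>0$, a neighborhood $U$ of $v^*$, and a continuous concave function $\varphi$ on $[0,\eta)$ with the following properties. We have $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and

$$\varphi'\big(f(v)-f(v^*)\big)\operatorname{dist}\big(0,\partial f(v)\big)\ge1\quad\text{whenever } v\in U,\ \ 0<f(v)-f(v^*)<\eta. \tag{2.2}$$

We use two elementary facts. The first follows by integrating along a segment, and the second from the singular value decomposition.

**Lemma 2.1** (Descent lemma) *If $\nabla h$ is $l_h$-Lipschitz, then $|h(v')-h(v)-\langle\nabla h(v),v'-v\rangle|\le\frac{l_h}2\|v'-v\|^2$.*

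**Lemma 2.2** *If $B\neq0$ and $v\in\operatorname{Im}B$, then $\rho\|v\|^2\le\|B^{\mathrm T}v\|^2$.*

## 3 Algorithms and their convergence

### 3.1 The two algorithms in a common form

Fix $\tau,\beta>0$, real numbers $\theta_k$, and any starting values $x^{-1},x^0,y^0,\lambda^0$. Write $x_{[i,j]}=(x_i,\dots,x_j)$ and $z_i^k=x_i^k-\theta_k\Delta x_i^k$. Iteration $k\ge0$ computes, for $i=1,\dots,n$ in turn,

$$\begin{aligned}x_i^{k+1}\in\operatorname*{argmin}_\xi\Big\{&f_i(\xi)+\big\langle\nabla_{x_i}g(x^{k+1}_{[1,i-1]},x^k_{[i,n]},y^k),\,\xi-x_i^k\big\rangle\\&+\frac\beta2\Big\|r(x^{k+1}_{[1,i-1]},\xi,x^k_{[i+1,n]},y^k)-\frac{\lambda^k}\beta\Big\|^2+\frac\tau2\|\xi-z_i^k\|^2\Big\},\end{aligned} \tag{3.1}$$

and then

$$y^{k+1}=\operatorname*{argmin}_y\Big\{g_k(y)+\frac\beta2\Big\|r(x^{k+1},y)-\frac{\lambda^k}\beta\Big\|^2+\frac\tau2\|y-y^k\|^2\Big\}, \tag{3.2}$$

$$\lambda^{k+1}=\lambda^k-\beta\, r(u^{k+1}). \tag{3.3}$$

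The two algorithms differ only in $g_k$.

- **Algorithm 1 (SPLI-ADMM):** $g_k(y)=g(x^{k+1},y)$.
- **Algorithm 2 (SCLI-ADMM):** $g_k(y)=\langle\nabla_yg(x^{k+1},y^k),y-y^k\rangle$.

The algorithm boxes of [1] print a plus sign in (3.3). The minus sign is the one that matches $L$, and it is the one used in the proofs and experiments of [1].

Regard $y$ as block $n+1$ of $u$, with $f_{n+1}=0$ and $z_{n+1}^k=y^k$. For $0\le i\le n+1$, let

$$w^{k,i}=(u_1^{k+1},\dots,u_i^{k+1},u_{i+1}^k,\dots,u_{n+1}^k,\lambda^k),$$

and let $w^{k,i}[\xi]$ be this point with block $i$ replaced by $\xi$. Viewing $g$ as a function of $w$, define the linearization error

$$G_i^k(\xi)=g(w^{k,i}[\xi])-g(w^{k,i-1})-\langle\nabla_ig(w^{k,i-1}),\xi-u_i^k\rangle,$$

except that $G_{n+1}^k=0$ for Algorithm 1. Put $R_i^k(\xi)=\frac\tau2\|\xi-z_i^k\|^2-G_i^k(\xi)$. Expanding the squares in (3.1) and (3.2) shows that, in both algorithms,

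$$u_i^{k+1}\ \text{ minimizes }\ f_i(\xi)+H(w^{k,i}[\xi])+R_i^k(\xi),\qquad 1\le i\le n+1. \tag{3.4}$$

### 3.2 A descent inequality

**Assumption A**

(I) $g$ is bounded below and $\nabla g$ is $l$-Lipschitz, with $l>0$.

(II) Each $f_i$ is proper, lower semicontinuous and bounded below.

(III) $B\ne0$, $b\in\operatorname{Im}B$, and $\operatorname{Im}A_i\subset\operatorname{Im}B$ for all $i$.

(IV) With $\kappa=\dfrac{3(l^2+\tau^2)}{\beta\rho}$ and $c=\max\Big\{\kappa,\ \dfrac\tau2\sup_k|\theta_k|\Big\}$, we have $\delta:=\dfrac{\tau-l}2-2c-\kappa>0$.

Under this assumption every subproblem has a minimizer, and any choice of minimizers is allowed.

*Remark 1* Conditions (I)–(III) are those of [1]. The parameter conditions of [1] are, for all $k$,

$$0<\theta_k<\frac12,\qquad \tau>\frac{2+l}{1-2\theta_k},\qquad \beta>\max\Big\{\frac{3(l^2+\tau^2)}{\rho},\ \frac{6(l^2+\tau^2)}{\tau\theta_k\rho}\Big\}. \tag{3.5}$$

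(The bound on $\beta$ rules out $\theta_k=0$.) They give $\tau\theta_k<\frac{\tau-l}2-1$ and $\kappa<\min\{1,\tau\theta_k/2\}$. Hence $2c\le\frac{\tau-l}2-1$ and $\delta\ge1-\kappa>0$. So (3.5) implies (IV), whether or not $\theta_k$ is constant.

*Remark 2* A fifth condition in [1] requires $\{w:L(w)\le L(w^0)\}$ to be bounded. This never holds. Since $B\ne0$, there is a $u$ with $x_i\in\operatorname{dom}f_i$ and $r(u)\ne0$, and then $L(u,\sigma r(u))\to-\infty$ as $\sigma\to+\infty$. Read literally, the theorem of [1] is therefore vacuous. The condition is used there only to conclude that the iterates are bounded, so the meaningful statement has boundedness of the iterates in its place. That statement is Corollary 3.1 below.

Since $\nabla G_i^k$ is $l$-Lipschitz and vanishes at $u_i^k$, the function $R_i^k$ is $(\tau-l)$-strongly convex, its gradient is $(\tau+l)$-Lipschitz, and

$$\nabla R_i^k(u_i^k)=\tau\theta_k\Delta x_i^k\quad(i\le n),\qquad \nabla R_{n+1}^k(y^k)=0. \tag{3.6}$$

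Put $d_k=\|\Delta u^k\|$. Note that $L(w^k)$ is finite for $k\ge1$.

**Lemma 3.1** *Under Assumption A, both algorithms satisfy, for $k\ge1$,*

$$\|\Delta\lambda^{k+1}\|^2\le\beta\kappa\big(d_{k+1}^2+\|\Delta y^k\|^2\big), \tag{3.7}$$

$$L(w^{k+1})+(c+\delta)d_{k+1}^2\le L(w^k)+c\,d_k^2. \tag{3.8}$$

*Proof* The optimality condition of (3.2), together with (3.3), gives

$$B^{\mathrm T}\lambda^k=\nabla_yg(x^k,\bar y^k)+\tau\Delta y^k\qquad(k\ge1), \tag{3.9}$$

where $\bar y^k=y^k$ for Algorithm 1 and $\bar y^k=y^{k-1}$ for Algorithm 2. Let $D^2=d_{k+1}^2+\|\Delta y^k\|^2$. In both cases $\|(\Delta x^{k+1},\Delta\bar y^{k+1})\|\le D$ and $\|\Delta y^{k+1}-\Delta y^k\|\le\sqrt2D$. By (III), $\Delta\lambda^{k+1}\in\operatorname{Im}B$. Lemma 2.2 and (3.9) now yield

$$\rho\|\Delta\lambda^{k+1}\|^2\le(l+\sqrt2\,\tau)^2D^2\le3(l^2+\tau^2)D^2,$$

which is (3.7).

Next, compare $u_i^{k+1}$ with $\xi=u_i^k$ in (3.4) and use strong convexity:

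$$L(w^{k,i})-L(w^{k,i-1})\le R_i^k(u_i^k)-R_i^k(u_i^{k+1})\le-\langle\nabla R_i^k(u_i^k),\Delta u_i^{k+1}\rangle-\frac{\tau-l}2\|\Delta u_i^{k+1}\|^2 .$$

The multiplier update raises $L$ by $\|\Delta\lambda^{k+1}\|^2/\beta$. Summing over $i$ and using (3.6), (3.7) and $\tau|\theta_k|\le2c$, we get

$$L(w^{k+1})-L(w^k)\le-\frac{\tau-l}2d_{k+1}^2+c\big(d_{k+1}^2+\|\Delta x^k\|^2\big)+\kappa\big(d_{k+1}^2+\|\Delta y^k\|^2\big).$$

Since $\kappa\le c$, this gives (3.8). □

### 3.3 The cluster points are critical

For $k\ge2$, put

$$s_k=\big(d_k^2+d_{k-1}^2\big)^{1/2},\qquad t_k=\frac\delta4\sum_{j\ge k}s_j^2 .$$

**Lemma 3.2** *Under Assumption A, there are a constant $C\ge\max\{1,c+\delta\}$ and vectors $p^k$ such that, for $k\ge2$,*

$$\|\Delta w^k\|\le Cs_k,\qquad\|p^k\|\le Cs_k, \tag{3.10}$$

$$L(w)\ge L(w^k)+\langle p^k,w-w^k\rangle-C\|w-w^k\|^2\quad\text{for all }w. \tag{3.11}$$

*In particular, $p^k\in\partial L(w^k)$.*

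*Proof* We argue at the index $k+1$, where $k\ge1$. Below, $C'$ is independent of $k$. The first bound in (3.10) follows from (3.7).

Since $H-g$ is quadratic, $\nabla H$ is Lipschitz. So is the gradient of $h_i(\xi)=H(w^{k,i}[\xi])+R_i^k(\xi)$, uniformly in $k$. By (3.4) and Lemma 2.1, for every $w=(u,\lambda)$,

$$f_i(u_i)-f_i(u_i^{k+1})\ge h_i(u_i^{k+1})-h_i(u_i)\ge-\langle\nabla h_i(u_i^{k+1}),u_i-u_i^{k+1}\rangle-C'\|u_i-u_i^{k+1}\|^2,$$

$$H(w)-H(w^{k+1})\ge\langle\nabla H(w^{k+1}),w-w^{k+1}\rangle-C'\|w-w^{k+1}\|^2 .$$

Adding these $n+2$ inequalities gives (3.11), where $p^{k+1}$ has the components

$$\nabla_iH(w^{k+1})-\nabla_iH(w^{k,i})-\nabla R_i^k(u_i^{k+1})\quad(1\le i\le n+1),\qquad \nabla_\lambda H(w^{k+1})=\Delta\lambda^{k+1}/\beta .$$

Each component is $O(s_{k+1})$, because $\|w^{k+1}-w^{k,i}\|\le\|\Delta w^{k+1}\|$ and, by (3.6), $\|\nabla R_i^k(u_i^{k+1})\|\le2c\,d_k+(\tau+l)d_{k+1}$. □

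**Lemma 3.3** *Let Assumption A hold and let $w^*$ be a cluster point of $\{w^k\}$. Then $L(w^*)$ is finite, $s_k\to0$, $t_k\to0$, and*

$$2t_k\le L(w^k)-L(w^*)+Cs_k^2\qquad(k\ge2). \tag{3.12}$$

*Moreover, $w^*$ is a critical point of $L$.*

*Proof* Sum (3.8) from $k$ to $N-1$, and let $N\to\infty$ along a subsequence with $w^N\to w^*$. Lower semicontinuity gives

$$L(w^*)+\delta\sum_{j>k}d_j^2\le L(w^k)+c\,d_k^2 .$$

So both terms on the left are finite, and $s_k,t_k\to0$. Since $2t_k\le\delta s_k^2+\delta\sum_{j>k}d_j^2$, we obtain (3.12).

Now $p^k\to0$, and the lower limit of (3.11) along the same subsequence gives $L(w)\ge L(w^*)-C\|w-w^*\|^2$ for all $w$. Varying one block of $w$ at a time yields (2.1). □

### 3.4 Global convergence under the Kurdyka–Łojasiewicz property

**Theorem 3.1** (Global convergence) *Let Assumption A hold, and let $\{w^k\}$ be generated by Algorithm 1 or Algorithm 2. Suppose that $\{w^k\}$ has a cluster point $w^*$ at which $L$ has the KŁ property. Then*

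(I) $\sum_{k\ge1}\|w^k-w^{k-1}\|<\infty$;

(II) *$\{w^k\}$ converges to $w^*$, which is a critical point of $L$.*

*Proof* Take $U,\eta,\varphi$ from Definition 2.3. Put $e_k=L(w^k)-L(w^*)$ and $\psi(t)=\sqrt t+\varphi(t)$. Taking $w=w^*$ in (3.11) gives

$$e_k\le Cs_k\|w^k-w^*\|+C\|w^k-w^*\|^2 .$$

Since $s_k,t_k\to0$, we can fix $\varepsilon>0$ and $k_0\ge2$ so that, for $k\ge k_0$, we have $t_k<\eta$, and $\|w^k-w^*\|<\varepsilon$ implies $w^k\in U$ and $e_k<\eta$. We claim that, with $M=8C/\delta$,

$$s_k\le M\big(\psi(t_k)-\psi(t_{k+1})\big)\qquad\text{if }k\ge k_0\text{ and }\|w^k-w^*\|<\varepsilon. \tag{3.13}$$

We may assume $s_k>0$, so that $t_k>0$.

- If $t_k\le Cs_k^2$, then $\psi'(t_k)s_k\ge s_k/(2\sqrt{t_k})\ge1/(2C)$.
- If $t_k>Cs_k^2$, then (3.12) gives $e_k>t_k$. Concavity, (3.10) and (2.2) give $\psi'(t_k)s_k\ge\varphi'(e_k)\|p^k\|/C\ge1/C$.

In both cases, by the concavity of $\psi$,

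$$s_k\le2C\psi'(t_k)s_k^2=M\psi'(t_k)(t_k-t_{k+1})\le M\big(\psi(t_k)-\psi(t_{k+1})\big).$$

This proves (3.13).

Now let $a_k=\min\{\|w^k-w^*\|,\varepsilon\}$. For *every* $k\ge k_0$,

$$a_{k-1}-a_k\le CM\big(\psi(t_k)-\psi(t_{k+1})\big).$$

Indeed, if $a_k=\varepsilon$, the left side is nonpositive and the right side is nonnegative. Otherwise (3.13) applies, and the left side is at most $\|\Delta w^k\|\le Cs_k$.

Summing gives $a_{k-1}\le a_N+CM\psi(t_k)$ for all $N\ge k$. Since $\liminf_Na_N=0$, we get $a_{k-1}\le CM\psi(t_k)\to0$. Thus $w^k\to w^*$, and $w^*$ is critical by Lemma 3.3. Consequently (3.13) holds for all large $k$. Summing it and using (3.10) proves (I). □

The theorem of [1] places its KŁ hypothesis on the regularized function

$$\hat L(u,\lambda,v)=L(u,\lambda)+\delta_1\|u-v\|^2,$$

with $\delta_1=\tau\theta_k/2$. Any fixed $\delta_1\ge0$ will do.

**Corollary 3.1** ([1, Theorem 3.2], read as in Remark 2) *Let Assumption A(I)–(III) and (3.5) hold. Let $\{w^k\}$ be a bounded sequence generated by Algorithm 1 or Algorithm 2. Suppose that $\hat L$ has the KŁ property at each cluster point of $\{(u^k,\lambda^k,u^{k-1})\}$. Then $\sum_{k\ge1}\|w^k-w^{k-1}\|<\infty$, and $\{w^k\}$ converges to a critical point of $L$.*

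*Proof* Assumption A holds by Remark 1. Let $w^*=(u^*,\lambda^*)$ be a cluster point of $\{w^k\}$. Since $d_k\to0$ by Lemma 3.3, $(u^*,\lambda^*,u^*)$ is a cluster point of the extended sequence. We have

$$\hat L(u,\lambda,u)=L(u,\lambda),\qquad\partial\hat L(u,\lambda,u)=\partial L(u,\lambda)\times\{0\}.$$

So the KŁ inequality for $\hat L$, restricted to $v=u$, is the KŁ inequality for $L$ at $w^*$. Theorem 3.1 applies. □

## 4 Boundedness and an example

The following result gives a usable substitute for the level-set condition in Remark 2. Coercivity over the feasible set is used for the same purpose in [3, 5].

**Proposition 4.1** *Let Assumption A hold, and suppose that the objective of (1.1) has bounded sublevel sets on the feasible set. Then both algorithms generate bounded sequences.*

*Proof* Let $k\ge1$, let $\gamma_k=g(u^k)-\inf g$, and let $P$ be the orthogonal projection onto $\operatorname{Im}B$. Applying Lemma 2.1 at $u^k-\nabla g(u^k)/l$ gives $\|\nabla g(u^k)\|^2\le2l\gamma_k$. By Lemma 2.2 and (3.9),

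$$\rho\|P\lambda^k\|^2\le\big(\|\nabla g(u^k)\|+(l+\tau)d_k\big)^2\le4l\gamma_k+4(l^2+\tau^2)d_k^2 .$$

Condition (IV) forces $\kappa<\tau/6$, and hence $\beta\rho>36l$. Therefore

$$\frac1{2\beta}\|P\lambda^k\|^2\le\frac12\gamma_k+c\,d_k^2. \tag{4.1}$$

Since $r(u^k)\in\operatorname{Im}B$, completing the square gives $H(w^k)\ge g(u^k)-\frac1{2\beta}\|P\lambda^k\|^2$. Combining this with (4.1) and the summed form of (3.8), we obtain

$$\sum_{i=1}^nf_i(x_i^k)+\inf g+\frac12\gamma_k+\delta\sum_{j=2}^kd_j^2\le L(w^1)+c\,d_1^2 .$$

Thus $\sum_if_i(x_i^k)$, $\gamma_k$ and $d_k$ are bounded, and so are $\nabla g(u^k)$ and $P\lambda^k$. The component $\lambda^k-P\lambda^k$ is constant. Hence $\lambda^k$ and $r(u^k)=-\Delta\lambda^k/\beta$ are bounded.

Choose a bounded sequence $v^k$ with $Bv^k=r(u^k)$. The points $(x^k,y^k-v^k)$ are feasible, and their objective values are bounded above by Lemma 2.1. These points are therefore bounded, and so is $\{u^k\}$. □

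**Example 4.1** The $l_{1/2}$-regularized test problem of [1] is

$$\min\ \mu\sum_j|x_{1,j}|^{1/2}+\frac12\|x_2\|^2+\frac12\|B_1x_1+B_2x_2+y\|^2\qquad\text{s.t.}\quad A_1x_1+A_2x_2+y=b,$$

with $\mu>0$. It satisfies Assumption A(I)–(III), and its objective is coercive. Its augmented Lagrangian is semialgebraic, and a proper lower semicontinuous semialgebraic function has the KŁ property throughout its domain [7]. By Proposition 4.1 and Theorem 3.1, the iterations (3.1)–(3.3) converge to a critical point from every starting point, for all parameters satisfying A(IV).

## 5 Conclusion

Under Assumption A, SPLI-ADMM and SCLI-ADMM converge with finite length whenever their iterates have a cluster point at which $L$ has the KŁ property. The proof uses the algorithms only through the descent inequality (3.8) and the estimates (3.10) and (3.11). It recovers the theorem of [1], with bounded iterates in place of the unsatisfiable level-set condition. It also allows arbitrary starting points and inertial parameters that vary, vanish or change sign within the bound A(IV).
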